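# How Many Likes Replace Experience?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much of the value of full information consumers can obtain from the binary, non-strategic ratings of people with other tastes. A consumer chooses between a rated and an unrated product, payoffs are linear in $d$ attributes, and a sender gives a like when the product is at least as good as she expected. The distributions of tastes and attributes are arbitrary. If senders' tastes are disclosed, $n$ ratings from randomly drawn consumers deliver, on average across receivers, at least the share $n/(n+4d)$ of the value of full information. In the worst case, exact payoff reports would save only a constant factor in $n$. If only ratings of $n$ earlier products are disclosed, and no product matters much more than the average one, the worst-case number of senders needed for a fixed share is of order $d\log d$. This logarithm is necessary, and it disappears with exact reports. If only the number of likes is disclosed, the worst-case number is exponential in $d$, even when the platform chooses whom to ask.

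## 1 Introduction

A traveler who books a hotel usually relies on the verdicts of strangers. A hotel has many attributes, such as location, noise, breakfast and room size. Each past guest weighed them in her own way and compressed the outcome into a thumb pointing up or down. She did not say how much she cared. With many attributes, it is quite possible that no past guest resembles the traveler. Would he choose much better if he could try the hotel first?

Benkert and Schmutzler (2024) study such ratings for products with two binary attributes. They determine who follows a like and which rating standard is best. They also find that additional anonymous ratings may add nothing, and they suggest that information about the sender could help. A basic question behind their analysis remains open: how much of what consumers need to know can coarse, mechanical ratings convey, and how many ratings does it take?

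In this paper, we answer this question for any number $d$ of attributes. As in their model, a receiver chooses between a rated product and an unrated one, and senders come from the same population as receivers. We use a simple rating standard: a sender likes a product if it is at least as good as she expected. We measure success by the *share* of the value of full information that a receiver obtains, averaged over receivers.

Our first main result concerns a platform that discloses the tastes of its senders. For every distribution of attributes and every distribution of tastes,

$$\text{the average share from } n \text{ ratings is at least } \frac{n}{n+4d}.$$

Attributes may be correlated and heavy-tailed, and tastes may be biased or polarized. Senders who reported their exact payoffs would reduce the worst-case number of ratings by only a constant factor.

Our second main result concerns a platform that knows neither tastes nor attributes, but only who liked what. The $n$ senders and the receiver have rated the same $n$ earlier products. If no product matters much more than the average one, then $n$ of order $d\log d$ secures any fixed average share. We prove that this order is also necessary, whereas order $d$ suffices with exact reports. The logarithm is therefore the cost of coarseness. It arises because a like does not show whether its sender cared.

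Two further results complete the analysis. Anonymous counts of likes require exponentially many senders in the worst case. The guarantee for disclosed tastes also extends, with an explicit error term, to arbitrary preferences and rating rules.

### 1.1 Related Literature

The closest paper is Benkert and Schmutzler (2024), from which we take the choice problem, the mechanical senders and the notion of obedience. Ifrach et al. (2019) and Acemoglu et al. (2022) study whether and how fast consumers learn from reviews. Garg and Johari (2019) and Shan, Sun and Wang (2026) design binary scales for ranking products. In these four papers a product has a single unknown quality. Here consumers need to learn different things about the same product.

With disclosed tastes, a like is a labeled example of a halfspace. Haussler, Littlestone and Warmuth (1994) show that $n$ examples allow a mistake probability of at most $d/(n+1)$. We borrow their device of comparing label vectors that differ in one place. Their bound does not yield ours, because a fraction $1/d$ of all purchase decisions can carry the entire value of information. Guruganesh et al. (2021) weight mistakes by payoffs and obtain cumulative loss $O(d\log d)$ for tastes and attributes in the unit ball. In those units the value of full information can be of order $1/d$, so their bound calls for order $d^2\log d$ senders.

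A sharper route uses sparse approximations of $\ell_1$ norms. Improving on Talagrand (1990), Reis and Rothvoss (2026) construct approximations of size $O(d/\varepsilon^2)$. One can deduce from their theorem that a *hand-picked* panel of this size delivers the share $1-\varepsilon$. We need only $4d/\varepsilon$ *randomly drawn* senders, who may be too few to approximate the norm at all. Their chord-by-chord analysis of volumes suggested the geometry of our proof. Our use of a random starting point resembles the objective perturbation of Chaudhuri, Monteleoni and Sarwate (2011).

Rating histories pose a problem of matrix completion from signs. Srebro, Alon and Jaakkola (2004) bound the frequency of wrongly predicted signs. Davenport et al. (2014) and Cai and Zhou (2013) estimate a matrix with bounded entries from signs perturbed by noise of known distribution. We bound lost payoffs relative to the value of information, without such noise, and determine the exact order in $d$.

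Section 2 sets up the model, and Section 3 treats the receiver's decision. Section 4 contains the main results, Section 5 relaxes their assumptions, and Section 6 concludes. The proofs are in the appendix.

## 2 Model

**Products and Payoffs.** Consumer types $i$ have distribution $F$, and product variants $\omega$ have distribution $q$, both on standard Borel spaces. The payoff $U(i,\omega)$ is measurable, and integrable in $\omega$. A receiver chooses between two products drawn independently from $q$, only one of which is rated. The unrated product gives him $U^0(i):=\mathbb E_\omega U(i,\omega)$. His *gain* from the rated product and his *stake* are

$$u(i,\omega):=U(i,\omega)-U^0(i),\qquad s(i):=\mathbb E_\omega|u(i,\omega)|.$$

We assume $s(i)>0$ and call $(U,q,F)$ a decision environment.

**Definition 1.** An environment has **dimension at most $d$** if $u(i,\omega)=w(i)\cdot x(\omega)$ for measurable maps $w$ and $x$ into $\mathbb R^d$.

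**A Motivating Example.** If $\omega$ lists $d$ attributes and $U(i,\omega)=w(i)\cdot\omega$, the dimension is at most $d$. Benkert and Schmutzler take $\omega\in\{0,1\}^2$ and $w(i)=(\frac12+i,\frac12-i)$. Another useful case is the *specialist environment*. There, $\omega$ is uniform on $\{-1,1\}^d$, and a fraction $p_a>0$ of consumers has payoff $\omega_a$, for $a=1,\dots,d$.

**Ratings and Updating.** There are $n\ge1$ senders, drawn from $F$ independently of each other and of the products. A sender of type $i$ gives a like, $y(i,\omega)=1$, if $U(i,\omega)\ge U^0(i)$. Otherwise she gives a dislike, $y(i,\omega)=-1$. We call this the *expectation standard* and maintain it until Section 5. If $U^0$ does not depend on the type, it is a common rating standard in the sense of Benkert and Schmutzler.

Receivers are Bayesian and know the environment and their own type. We compare three rating systems.

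- **Disclosed tastes.** The receiver sees each sender's type and rating.
- **Rating histories.** The senders and the receiver have all rated $n$ earlier products, drawn independently from $q$. The receiver sees all ratings and who gave them, but no sender's type and no product's variant.
- **Anonymous counts.** The receiver sees only the number of likes.

## 3 Receiver Behavior

A receiver with information $\mathcal G$ buys the rated product when $\mathbb E[u(i,\omega)\mid\mathcal G]\ge0$. Since his gain has mean zero, the information is worth $\frac12\mathbb E\big|\mathbb E[u(i,\omega)\mid\mathcal G]\big|$. Full information is worth $\frac12s(i)$.

**Definition 2.** The **share** of type $i$ and the **average share** are

$$v(i):=\frac{\mathbb E\big|\mathbb E[u(i,\omega)\mid\mathcal G]\big|}{s(i)}\in[0,1],\qquad V:=\int v\,dF.$$

We write $v_n$ and $V_n$ for $n$ senders with disclosed tastes.

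A receiver is *obedient* to a single sender if he buys after her like and declines after her dislike.

**Proposition 1.** *Suppose there is one sender, whose type $i'$ is disclosed. Obedience is optimal for type $i$ if and only if $\mathbb E_\omega[u(i,\omega)y(i',\omega)]\ge0$. If the dimension is at most $d$, then*

$$\int\frac{dF}{v_1}\le d,\qquad\text{and hence}\qquad V_1\ge\frac1d.$$

*Both bounds are attained in the specialist environment with equal $p_a$.*

With two attributes, a single rating thus provides an average share of at least one half.

## 4 Value of Rating Systems

### 4.1 Characterization of the Value

Ratings overlap in content, and none reveals the intensity of the sender's experience. It is therefore not clear that the values of single ratings accumulate. Our first main result shows that they do.

**Theorem 1.** *In every environment of dimension at most $d$, and for every $n\ge1$, disclosed tastes yield*

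$$\int\frac{1-v_n}{v_n}\,dF\le\frac{4d}{n},\qquad\text{and hence}\qquad V_n\ge\frac{n}{n+4d}.$$

Intuitively, receivers who decide poorly correspond to senders whose ratings are surprising given the other ratings. The proof converts these surprises into value. It weights the senders so that surprising ratings count. The weighted sum of their signed taste vectors is kept small enough that some purchase plan for the population can reproduce it. A volume identity shows that there is room for a weight of order $1/d$ per sender. What receivers gain is then at least $n/(4d)$ times what they still lose.

The first inequality also limits how unevenly the benefits can be spread.

**Corollary 1.** *Under the assumptions of Theorem 1:*

*(i) The fraction of consumers with $v_n(i)\le\theta<1$ is at most $\frac{4d}{n}\cdot\frac{\theta}{1-\theta}$.*

*(ii) If $\pi\le\beta$ is a probability density with respect to $F$, then $\int\pi v_n\,dF\ge n/(n+4\beta d)$.*

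Part (ii) covers distinct sender and receiver populations. With $\pi$ proportional to $s$, it compares the total welfare gain from ratings with the total gain from full information, provided no stake exceeds $\beta$ times the mean.

The dependence on both the dimension and the target share is the best possible, up to a constant.

**Proposition 2.** *Let $d\ge2$ and $\theta\in(0,1)$. Suppose $n$ senders with disclosed tastes guarantee the average share $\theta$ in all environments of dimension at most $d$. Then, even if they report their exact gains,*

$$n\ge\frac1{4e}\cdot\frac{d\theta}{1-\theta}.$$

By Theorem 1, $\lceil4d\theta/(1-\theta)\rceil$ binary ratings suffice.

### 4.2 Design

We next ask how much the platform must disclose about its senders.

#### 4.2.1 Rating histories

Earlier products say little about tastes for rare products of exceptional importance. We therefore use the following condition.

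**Definition 3.** An environment is **$\kappa$-balanced** if $\int|u(i,\omega)|/s(i)\,dF(i)\le\kappa$ for every $\omega$.

This integral has mean one across products, so $\kappa\ge1$. Balance allows each product to matter only to a small niche of consumers.

**Theorem 2.** *There is an absolute constant $C$ such that the following holds under rating histories.*

*(i) In every $\kappa$-balanced environment of dimension at most $d$,*

$$V\ge1-C\kappa\sqrt{\frac{d\ln(n+1)}{n+1}}.$$

*This guarantee is achieved by a randomized recommendation that uses only $n$, $d$ and the ratings.*

*(ii) For all sufficiently large $d$, there is a $2$-balanced environment of dimension at most $d$ in which $V\le C/\ln d$ for every $n\le\frac1{10}d\ln d$.*

*(iii) If all ratings are replaced by exact gains, then $V\ge1-8\sqrt{\kappa d/(n+1)}$ in every $\kappa$-balanced environment of dimension at most $d$.*

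In the environment of part (ii), each consumer cares about one niche and rates neighboring niches almost on a whim. A receiver needs the verdict of someone who cares about his niche. With short histories, many indifferent senders look like such a person by chance. Exact gains would expose them at once, whereas likes require about $\log d$ earlier products per niche.

Balance can be dropped from part (i) if the platform chooses the earlier products. It should draw them in proportion to the integral in Definition 3. The bound then holds with $\kappa=1$ in every environment of dimension at most $d$.

#### 4.2.2 Anonymous counts

Under symmetric tastes, Benkert and Schmutzler show that anonymous ratings cannot distinguish their two controversial variants. A platform might respond by drawing senders from a *pool*, that is, a type distribution of its own choice. This works, but slowly.

**Proposition 3.** *Consider anonymous counts, with senders drawn independently from a known pool.*

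*(i) Let $\varepsilon\in(0,1)$. Every environment of dimension at most $d$ has a pool for which $V\ge1-\varepsilon$ whenever $n\ge2\cdot4^{\lceil8d/\varepsilon\rceil}\ln(8/\varepsilon)$.*

*(ii) In the specialist environment with equal $p_a$, every pool gives $V\le\sqrt{2\ln(n+1)/d}$, even if senders report exact gains.*

The table gives the worst-case number of senders needed for a fixed average share in $(0,1)$.

| Rating system | Likes | Exact gains |
|---|---|---|
| Disclosed tastes | $\Theta(d)$ | $\Theta(d)$ |
| Rating histories ($\kappa$-balanced, fixed $\kappa\ge2$) | $\Theta(d\log d)$ | $\Theta(d)$ |
| Anonymous reports from the best pool | $2^{\Theta(d)}$ | $2^{\Theta(d)}$ |

## 5 Further Results

### 5.1 Arbitrary Preferences and Rating Rules

Consider any environment and any measurable rating rule $y(i,\omega)\in\{-1,1\}$ known to receivers. For measurable maps $w,x$ into $\mathbb R^d$, define

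$$\eta(i):=\frac{\mathbb E_\omega|u(i,\omega)-w(i)\cdot x(\omega)|}{s(i)},\qquad \rho(i):=1-\frac{\mathbb E_\omega[y(i,\omega)u(i,\omega)]}{s(i)}.$$

Here $\eta$ is the relative error of the linear approximation. The term $\rho$ is the share a consumer would forgo by obeying a sender of his own type. It is zero under the expectation standard.

**Proposition 4.** *With disclosed tastes, every such approximation satisfies*

$$V_n\ge\frac n{n+4d}-4\int(\eta+\rho)\,dF.$$

The factor multiplying the errors depends on neither $d$ nor $n$.

### 5.2 Common Rating Standards

Suppose senders give a like when $U(i,\omega)\ge R$. Only payoffs between $R$ and $U^0(i)$ contribute to $\rho(i)$. A common standard therefore does well if it is close to most consumers' expectations, relative to their stakes.

Some such condition is needed. Let $U(i,\omega)=i+\delta\omega$, with $i$ uniform on $[0,1]$ and $\omega$ a fair sign. For any $R$, a sender's rating depends on $\omega$ with probability at most $2\delta$, so $V_n\le2n\delta$. Under the expectation standard, one rating reveals the product.

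## 6 Conclusion

When payoffs are linear in $d$ attributes and senders rate against their expectations, order $d$ ratings with disclosed tastes provide most of the value of experience. Inferring tastes from past likes costs a logarithmic factor in balanced environments. Anonymity can make the required number exponential. In the worst case, what is known about the senders thus matters far more than how fine the scale is.

Several questions remain. The best constant in Theorem 1 is open; in its first inequality, $4d$ cannot be replaced by anything below $d-1$. Theorem 2 settles the order in $d$, but not the dependence on the target share, and we do not claim that its recommendation is efficiently computable. Finally, our senders do not select themselves by deciding what to buy.

## A Formal Details and Proofs

### A.1 Conventions

In the proofs of guarantees, we divide $u(i,\cdot)$ and $w(i)$ by $s(i)$. This changes neither ratings nor shares, and it gives $s\equiv1$. In Proposition 4 we may assume that $\eta$ is integrable.

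We project $x$ on the smallest subspace that contains $w$ almost surely. This makes $x$ integrable. We then project $w$ on the smallest subspace that contains $x$ almost surely. The products $w\cdot x$ are almost surely unchanged, and $\xi\mapsto\mathbb E|\xi\cdot x|$ is a norm on the resulting space, whose dimension is at most $d$.

### A.2 Proof of Proposition 1

Let $c(i'):=\mathbb E_\omega[y(i',\omega)x(\omega)]$ and $A(i,i'):=\mathbb E_\omega[u(i,\omega)y(i',\omega)]$. Since gains have mean zero,

$$\mathbb E_\omega\big[u(i,\omega)\mathbf 1\{y(i',\omega)=\pm1\}\big]=\pm\tfrac12A(i,i').$$

This gives the obedience condition and $v_1(i)=\int|A(i,i')|\,dF(i')$. Moreover, $A(i,i')=w(i)\cdot c(i')$ and $A(i,i)=1$.

We now use the rank argument of Fan and Hoffman (1954). For $\delta>0$, the matrix $T:=\int cw^\top/(v_1+\delta)\,dF$ has trace $\int dF/(v_1+\delta)$. Let $T\xi=\lambda\xi$ with $\lambda\ne0$ and $\xi\ne0$, possibly complex. The function $f:=(w\cdot\xi)/(v_1+\delta)$ is essentially bounded. It is nonzero because $\lambda\xi=\int cf\,dF$, and it satisfies

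$$\lambda f(i)=\frac1{v_1(i)+\delta}\int A(i,i')f(i')\,dF(i').$$

Taking essential suprema gives $|\lambda|\le1$, so the trace is at most $d$. Let $\delta\downarrow0$ and apply Jensen's inequality. In the specialist environment, $v_1(a)=p_a$. ∎

### A.3 A Weighting Lemma

For a convex body $K$ in a Euclidean space of dimension $r$ and a vector $w\ne0$, define

$$L_K(w):=\frac{\operatorname{vol}_r(K)}{|w|\operatorname{vol}_{r-1}(K|w^\perp)}.$$

Here $K|w^\perp$ is the orthogonal projection, and $\operatorname{vol}_0=1$. Thus $L_K(w)$ is the mean length of the chords parallel to $w$, in units of $w$. We write $y^{j,\pm}$ for the sign vector $y$ with coordinate $j$ set to $\pm1$.

**Lemma A.1.** *Let $K=-K$ be a convex body, let $w_1,\dots,w_n\ne0$, and let $0<L_j\le L_K(w_j)$. There are functions $\alpha_j:\{-1,1\}^n\to[0,L_j/2]$ such that, for all $y$ and $j$,*

$$\sum_l\alpha_l(y)y_lw_l\in K\qquad\text{and}\qquad\alpha_j(y^{j,+})+\alpha_j(y^{j,-})\ge\frac{L_j}4.$$

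**Proof.** Put $m_j:=L_j/2$. For $p\in K$, let $a(p,y)$ minimize $\sum_l(m_l-a_l)^2$ subject to

$$0\le a_l\le m_l\ \text{ for all }l,\qquad p+\sum_la_ly_lw_l\in K.$$

The feasible set is compact and convex and contains $0$, so the minimizer is unique. By the measurable maximum theorem, it is measurable in $p$ and in the $(w_l,L_l)$. Let $\alpha(y)$ be the mean of $a(p,y)$ for $p$ uniform on $K$. Since $p$ has mean zero and $K$ is convex, the first property holds.

For the second, fix $j$ and the signs $y_l$, $l\neq j$. Fix $p_0\in K|w_j^\perp$, and let $I:=\{t:p_0+tw_j\in K\}$. Define

$$\varphi(t):=\min\Big\{\sum_{l\ne j}(m_l-a_l)^2:\ 0\le a_l\le m_l,\ \ p_0+tw_j+\sum_{l\ne j}a_ly_lw_l\in K\Big\},$$

with $\min\emptyset=\infty$. This function is convex and finite on $I$. By compactness, it has a minimizer $t^*\in\mathbb R$. It does not depend on $y_j$.

At $p=p_0+tw_j$, the number $a_j(p,y^{j,\pm})$ minimizes $\varphi(t\pm a)+(m_j-a)^2$ over $a\in[0,m_j]$. If $t\le t^*$, then $\varphi$ is finite and nonincreasing on $[t,t^*]$, while $(m_j-a)^2$ is strictly decreasing. Hence $a_j(p,y^{j,+})\ge\min\{t^*-t,m_j\}$. Symmetrically, $a_j(p,y^{j,-})\ge\min\{t-t^*,m_j\}$ if $t\ge t^*$. In both cases,

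$$a_j(p,y^{j,+})+a_j(p,y^{j,-})\ge m_j-(m_j-|t-t^*|)_+.$$

The integral of the right side over $I$ is at least $m_j|I|-m_j^2$. Now integrate over $p_0$, with Jacobian $|w_j|$, and divide by $\operatorname{vol}(K)$. This gives

$$\alpha_j(y^{j,+})+\alpha_j(y^{j,-})\ge m_j-\frac{m_j^2}{L_K(w_j)}\ge\frac{L_j}4.\qquad∎$$

### A.4 Proofs of Theorem 1, Corollary 1 and Proposition 4

We work in the setting of Proposition 4. Define

$$g:=(1-v_n-4\eta-4\rho)_+,\qquad f:=v_n+\eta,\qquad A:=\{g>0\}.$$

We will prove

$$\int_A\frac gf\,dF\le\frac{4d}n.\tag{1}$$

Assume $F(A)>0$. On $A$ we have $\frac34\le\mathbb E|w\cdot x|\le\frac54$, so $|w|$ is bounded and bounded away from zero there. Fix $\delta>0$ and put $\nu:=g/(f+\delta)^2$. Let $K$ be the symmetric compact convex set with support function

$$h_K(\xi):=\max_{z\in K}z\cdot\xi=\int_A\nu\,|w\cdot\xi|\,dF.$$

It is a convex body in its span. This span has dimension $r\le d$ and contains $w(i)$ for almost every $i\in A$. The function $L(i):=L_K(w(i))$ is positive and bounded on $A$, up to a null set.

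**Step 1:** $\int_A\nu/L\,dF\le d/2$.

The surface area measure $S_K$ satisfies the volume formula and Cauchy's projection formula (Schneider, 2014, Chapter 5):

$$r\operatorname{vol}_r(K)=\int h_K\,dS_K,\qquad\int|w\cdot\xi|\,dS_K(\xi)=2|w|\operatorname{vol}_{r-1}(K|w^\perp).$$

Inserting $h_K$ and exchanging the integrals gives $r=2\int_A\nu/L\,dF$.

Given the senders' types $i_1,\dots,i_n$, apply Lemma A.1 to the senders in $A$, with $w_j=w(i_j)$ and $L_j=L(i_j)$. Set $\alpha_j=0$ for the others. Let $y$ be the vector of ratings and $z:=\sum_j\alpha_j(y)y_jw_j\in K$.

**Step 2:** $\mathbb E[z\cdot x]\le\int_A\nu f\,dF$.

The vector $z$ is a function of the receiver's information $\mathcal G$. Therefore

$$\mathbb E[z\cdot x]=\mathbb E\big[z\cdot\mathbb E[x\mid\mathcal G]\big]\le\mathbb E\,h_K\big(\mathbb E[x\mid\mathcal G]\big)=\int_A\nu(i)\,\mathbb E\big|\mathbb E[w(i)\cdot x\mid\mathcal G]\big|\,dF(i).$$

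The last expectation is at most $v_n(i)+\eta(i)$.

**Step 3:** $\mathbb E[z\cdot x]\ge\frac n8\int_ALg\,dF$.

Fix $j$ and condition throughout on $i_j=i\in A$. Write $u_j:=u(i,\omega)$ and $\alpha^\pm:=\alpha_j(y^{j,\pm})$, and let $u_j^\pm$ be the positive and negative parts of $u_j$. Because $0\le\alpha_j\le L_j/2$,

$$\alpha_j(y)y_j\,w_j\cdot x\ \ge\ \alpha^+u_j^++\alpha^-u_j^--\frac{L_j}2\big(|u_j|-y_ju_j\big)-\frac{L_j}2|u_j-w_j\cdot x|.\tag{2}$$

To see this, first replace $w_j\cdot x$ by $u_j$, at the cost of the last term. If $y_ju_j\ge0$, what remains is an equality. Otherwise the remaining left side is at least $-L_j|u_j|/2$, and the remaining right side is at most this number.

Let $\mathcal G_j$ consist of the types and ratings of the other senders, and put $\mu^\pm:=\mathbb E[u_j^\pm\mid\mathcal G_j]$. Both $\alpha^+$ and $\alpha^-$ are $\mathcal G_j$-measurable. By Lemma A.1,

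$$\alpha^+\mu^++\alpha^-\mu^-\ge\frac{L_j}4\min\{\mu^+,\mu^-\}=\frac{L_j}8\Big(\mathbb E\big[|u_j|\mid\mathcal G_j\big]-\big|\mathbb E[u_j\mid\mathcal G_j]\big|\Big).$$

The bracket has expectation $1-v_{n-1}(i)\ge1-v_n(i)$, where $v_0=0$. The left side of (2) thus has expectation at least

$$L(i)\Big(\frac{1-v_n(i)}8-\frac{\rho(i)}2-\frac{\eta(i)}2\Big)=\frac{L(i)g(i)}8.$$

Integrating over $i\in A$ and summing over $j$ proves the step.

**Step 4:** *Inequality (1) holds.*

Let $J:=\int_Ag/(f+\delta)\,dF=\int_A\sqrt{\nu g}\,dF$. Note that $\int_A\nu f\,dF\le J$. The Cauchy–Schwarz inequality and Steps 1–3 give

$$J^2\le\int_A\frac\nu L\,dF\cdot\int_ALg\,dF\le\frac d2\cdot\frac8n\,J.$$

Hence $J\le4d/n$. Monotone convergence as $\delta\downarrow0$ yields (1).

**Step 5:** *The three results follow.*

With $\eta=\rho=0$, inequality (1) is the first claim of Theorem 1. The second follows from Jensen's inequality. Corollary 1(i) is Markov's inequality. Corollary 1(ii) follows from $\int\pi(1/v_n-1)\,dF\le4\beta d/n$ and Jensen's inequality.

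For Proposition 4, note that $f\le1-g$ on $A$. So (1) gives $\int g/(1-g)\,dF\le4d/n$, and convexity gives $\int g\,dF\le4d/(n+4d)$. Finally, $v_n\ge1-g-4\eta-4\rho$. ∎

### A.5 Proof of Proposition 2

In the specialist environment, ratings coincide with exact gains, and $v_n(a)=1-(1-p_a)^n$.

If $n<d$, take $p_a=1/d$. Then $\theta\le n/d$ and $1-\theta\ge(1-1/d)^{d-1}\ge1/e$, which imply the claim. If $n\ge d$, take $p_a=1/(n+1)$ for $a<d$. Then

$$1-\theta\ge\frac{d-1}{n+1}\Big(1-\frac1{n+1}\Big)^n\ge\frac d{4en}.\qquad∎$$

The same environment supports two remarks in the text. As $p_a\to0$ for all $a<d$, the integral in Theorem 1 tends to $(d-1)/n$. With equal $p_a$, the environment is $1$-balanced, and $V\le n/d$ also holds under rating histories.

### A.6 Proof of Theorem 2

Put $N:=n+1$. For matrices, $\|\cdot\|_1$ is the sum of the absolute entries, $\|\cdot\|_F$ the Frobenius norm, and $\|\cdot\|$ the operator norm. Let $\mathcal M$ be the set of $N\times N$ matrices of rank at most $d$ in which every row and every column has $\ell_1$ norm at most one. Define $\Psi(Z):=\max_{M\in\mathcal M}\langle Z,M\rangle$.

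**Lemma A.2.** *There is an absolute constant $C_0$ with the following property. If $N\ge4d$ and $Z$ is uniform on $[-1,1]^{N\times N}$, then $\mathbb E\Psi(Z)\le C_0\sqrt{Nd\ln N}$.*

**Proof.** Let $k:=4d$ and $\tau:=4\sqrt{N/k}$.

**Step 1:** *Each $M\in\mathcal M$ has a set $J$ of $k$ columns such that $M=M_{\cdot J}P$ with $\|P\|\le\tau$.*

We use the dual-set spectral sparsification lemma of Boutsidis, Drineas and Magdon-Ismail (2014), which extends Batson, Spielman and Srivastava (2012). With the standard basis as its second set of vectors, it states the following. If $\xi_1,\dots,\xi_N\in\mathbb R^d$ satisfy $\sum_l\xi_l\xi_l^\top=\mathrm{Id}$ and $d<k\le N$, there are weights $0\le c_l\le(1+\sqrt{N/k})^2$, at most $k$ of them nonzero, such that

$$\sum_lc_l\xi_l\xi_l^\top\succeq\big(1-\sqrt{d/k}\big)^2\,\mathrm{Id}.$$

Write $M=DX$, where $X$ is $d\times N$ with orthonormal rows, and apply the lemma to the columns of $X$. Let $J$ have size $k$ and contain the support of the weights. Since $c_l\le4N/k$, we get $X_{\cdot J}X_{\cdot J}^\top\succeq\tau^{-2}\mathrm{Id}$. Take $P:=X_{\cdot J}^\dagger X$, where $\dagger$ denotes the pseudoinverse.

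For sets $I,J$ of size $k$, let $\mathcal M_{I,J}$ consist of those $M\in\mathcal M$ for which

$$\|M_{IJ}\|_1\le k\sqrt{k/N}\quad\text{and}\quad M=M_{\cdot J}P=HM_{I\cdot}\ \text{ for some }P,H\text{ with }\|P\|,\|H\|\le\tau.$$

Put $\Psi_{I,J}(Z):=\sup_{M\in\mathcal M_{I,J}}\langle Z,M\rangle$.

**Step 2:** *On the cube, $\Psi\le\sqrt{Nk}+\max_{I,J}\Psi_{I,J}$.*

Given $M\in\mathcal M$, choose $J$ and $P$ by Step 1. Since $\|M_{\cdot J}\|_1\le k$, at most $\sqrt{Nk}$ rows of $M_{\cdot J}$ have $\ell_1$ norm above $\sqrt{k/N}$. Set these rows of $M$ to zero. The resulting matrix $\tilde M\in\mathcal M$ satisfies $\|M-\tilde M\|_1\le\sqrt{Nk}$ and $\tilde M=\tilde M_{\cdot J}P$. Applying Step 1 to its transpose gives a set $I$ with $\tilde M\in\mathcal M_{I,J}$.

**Step 3:** *For a standard Gaussian matrix $G$, $\ \mathbb E\Psi_{I,J}(G)\le24\sqrt{6Nk\ln(2N^2)}$.*

Take $M=M_{\cdot J}P$ and $M'=H'M'_{I\cdot}$ in $\mathcal M_{I,J}$, and let $\Delta:=M-M'$. From $M_{I\cdot}=M_{IJ}P$ and $M'_{\cdot J}=H'M'_{IJ}$, we obtain

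$$\Delta=\Delta_{\cdot J}P+H'\Delta_{I\cdot}-H'\Delta_{IJ}P.$$

Therefore

$$\|\Delta\|_F^2\le3\big(\tau^2\|\Delta_{\cdot J}\|_F^2+\tau^2\|\Delta_{I\cdot}\|_F^2+\tau^4\|\Delta_{IJ}\|_F^2\big).$$

The Sudakov–Fernique inequality says that a centered Gaussian process with smaller increment variances has a smaller expected supremum (Vershynin, 2018). With independent standard Gaussian matrices $G_1,G_2,G_3$, it gives

$$\mathbb E\Psi_{I,J}(G)\le\sqrt3\,\mathbb E\sup_{M\in\mathcal M_{I,J}}\big(\tau\langle G_1,M_{\cdot J}\rangle+\tau\langle G_2,M_{I\cdot}\rangle+\tau^2\langle G_3,M_{IJ}\rangle\big).$$

The expected largest absolute entry of each Gaussian matrix is at most $\sqrt{2\ln(2N^2)}$. The three blocks of $M$ have $\ell_1$ norms at most $k$, $k$ and $k\sqrt{k/N}$. The claim follows from $2\tau k+\tau^2k\sqrt{k/N}=24\sqrt{Nk}$.

**Step 4:** *The lemma follows.*

The row and column bounds imply $\|M\|\le1$, so $\|M\|_F\le\sqrt d$ on $\mathcal M$. Each $\Psi_{I,J}$ is therefore $\sqrt d$-Lipschitz. By Gaussian concentration, $\Psi_{I,J}(G)$ is sub-Gaussian around its mean with variance parameter $d$. There are at most $N^{2k}$ pairs $(I,J)$, so

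$$\mathbb E\max_{I,J}\Psi_{I,J}(G)\le\max_{I,J}\mathbb E\Psi_{I,J}(G)+\sqrt{4dk\ln N}.$$

The last term is at most $\sqrt{Nk\ln N}$.

In the convex order, a uniform variable on $[-1,1]$ is dominated by a fair sign, which is dominated by $\sqrt{\pi/2}$ times a standard normal variable. Since $\max_{I,J}\Psi_{I,J}$ is convex and positively homogeneous, its mean at $Z$ is at most $\sqrt{\pi/2}$ times its mean at $G$. Steps 2 and 3 complete the proof. ∎

**Preliminaries for parts (i) and (iii).** Let $M$ now be the random $N\times N$ matrix of gains, with consumers as rows and products as columns. Let $Y$ be the matrix of ratings, including the receiver's unobserved rating of the new product. The matrix $M$ has rank at most $d$, and its law is invariant under permutations of rows and columns.

By Auerbach's lemma, the norm $\xi\mapsto\mathbb E|\xi\cdot x|$ has a basis of unit vectors $\xi_a$ in which every unit vector has coordinates in $[-1,1]$. Hence $|u(i,\omega)|\le\sum_a|\xi_a\cdot x(\omega)|$. By balance,

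$$\mathbb E_{i,\omega}u^2\le\kappa\sum_a\mathbb E|\xi_a\cdot x|\le\kappa d.$$

Let $r_j$ and $c_l$ be the $\ell_1$ norms of row $j$ and column $l$. Given its consumer, $r_j$ is a sum of $N$ independent terms and has mean $N\le\kappa N$. Given its product, $c_l$ is such a sum with mean at most $\kappa N$. In both cases the expected conditional variance is at most $N\kappa d$. Thus

$$\Gamma:=\sum_j(r_j-\kappa N)_++\sum_l(c_l-\kappa N)_+\qquad\text{satisfies}\qquad\mathbb E\Gamma\le2N\sqrt{N\kappa d}.\tag{3}$$

**Proof of part (i).** If $N<4d$, the bound is negative for large $C$. So let $N\ge4d$, put $B_0:=C_0\sqrt{Nd\ln N}$, and define

$$K:=\{Z\in[-1,1]^{N\times N}:\Psi(Z)\le2B_0\}.$$

This is a symmetric convex body. By Lemma A.2 and Markov's inequality, its volume is at least $2^{N^2-1}$. Its projections along coordinate axes have volume at most $2^{N^2-1}$. Hence $L_K\ge1$ for each coordinate vector. Lemma A.1 gives weights $\alpha_{jl}(Y)\in[0,\frac12]$, depending only on $N$, $d$ and $Y$, such that

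$$\Psi\big((\alpha_{jl}(Y)Y_{jl})_{j,l}\big)\le2B_0,\qquad\alpha_{jl}^++\alpha_{jl}^-\ge\tfrac14.$$

Here $\alpha_{jl}^\pm$ is the value of $\alpha_{jl}$ when entry $(j,l)$ is set to $\pm1$.

The platform relabels rows and columns so that the missing entry is at a uniformly random position $(j,l)$. It recommends the product with probability $\alpha_{jl}^-/(\alpha_{jl}^++\alpha_{jl}^-)$. Write this probability as $(1+\hat y)/2$. Following the recommendation gives the average share $\mathbb E[\hat yM_{jl}]$, and

$$|M_{jl}|-\hat yM_{jl}=\frac{2\alpha_{jl}(Y)|M_{jl}|}{\alpha_{jl}^++\alpha_{jl}^-}\le8\,\alpha_{jl}(Y)Y_{jl}M_{jl}.$$

Multiply row $j$ of $M$ by $\min\{1,\kappa N/r_j\}$ and column $l$ by $\min\{1,\kappa N/c_l\}$. The result $M'$ lies in $\kappa N\mathcal M$ and satisfies $\|M-M'\|_1\le\Gamma$. Hence

$$\sum_{j,l}\alpha_{jl}(Y)Y_{jl}M_{jl}\le2B_0\kappa N+\Gamma/2.$$

Averaging over positions and using (3), the share lost is at most

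$$\frac{16B_0\kappa}N+8\sqrt{\frac{\kappa d}N}\le C\kappa\sqrt{\frac{d\ln N}N}.\qquad∎$$

For the remark on choosing the earlier products, let $t(\omega):=\int|u(i,\omega)|\,dF(i)$. The environment with prior $t\,dq$ and gains $u/t$ is $1$-balanced and has the same ratings. For any purchase rule, integrating $u/t$ over the new product against $t\,dq$ gives the same result as integrating $u$ against $dq$. So part (i) applies with $\kappa=1$.

**Proof of part (iii).** Call a row *exceptional* if it is not in the span of the other rows, and likewise for columns. There are at most $d$ of each. Let $D$ be $M$ without row $j$ and column $l$. If neither is exceptional, there are vectors $\xi,\zeta$ with $M_{j,-l}=\xi^\top D$, $M_{-j,l}=D\zeta$ and $M_{jl}=\xi^\top D\zeta$. Hence

$$M_{jl}=M_{j,-l}D^\dagger M_{-j,l}.$$

The same holds for gains that have not been divided by stakes. A receiver who follows the sign of this expression errs only in exceptional rows or columns. Their total $\ell_1$ norm is at most $2d\kappa N+\Gamma$. By permutation invariance and (3),

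$$1-V\le\frac2{N^2}\big(2d\kappa N+\mathbb E\Gamma\big)\le\frac{4\kappa d}N+4\sqrt{\frac{\kappa d}N}.$$

This proves the claim if $\kappa d\le N$. Otherwise the claim is trivial. ∎

**Proof of part (ii).** Let $S:=\lceil\ln^2d\rceil$, $B:=\lfloor d/(3S)\rfloor$, $\varepsilon:=d^{-2}$ and $\lambda:=n/(SB)$. There are $S$ genres and $SB$ styles. The styles are partitioned into $B$ niches of size $S$.

A product $\omega=(a,t,\sigma,\zeta)$ has a genre, a style and two signs, all independent and uniform. A consumer $i=(a',b,\gamma)$ has an independent uniform genre and niche, and a sign $\gamma_t$ for each style. These signs equal $1$ in niche $b$ and are independent and fair elsewhere. Set

$$U(i,\omega)=u(i,\omega)=\sigma\,\mathbf 1\{a=a',\ t\in b\}+\varepsilon\zeta\,\mathbf 1\{a\ne a'\}+\varepsilon^2\sigma\gamma_t.$$

**Step 1:** *For large $d$, the environment has dimension at most $d$ and is $2$-balanced.*

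The three terms have mean zero and dimensions at most $SB$, $S$ and $SB$. Moreover, $s(i)\ge1/(SB)$ and $\int|u|\,dF\le1/(SB)+2\varepsilon$ for every product. Both claims follow.

A consumer's rating is $\sigma\gamma_t$ in her own genre and $\zeta$ elsewhere. Let $(a_0,t_0,\sigma_0,\zeta_0)$ be the new product and $b_0$ its niche. We give the receiver extra information $\mathcal I$: all earlier products, the triple $(a_0,t_0,\zeta_0)$, and the senders' genres. Let $\mathcal G$ consist of $\mathcal I$ and all senders' ratings. The receiver's own past ratings add nothing to $\mathcal G$.

**Step 2:** $V\le\mathbb E\big|\mathbb E[\sigma_0\mid\mathcal G]\big|+2\varepsilon SB$.

For each receiver type,

$$\big|\mathbb E[u\mid\mathcal G]\big|\le\mathbf 1\{a'=a_0,\ b=b_0\}\,\big|\mathbb E[\sigma_0\mid\mathcal G]\big|+2\varepsilon.$$

The indicator has $F$-mean $1/(SB)$, and $s\ge1/(SB)$.

Call the new product *fresh* if no earlier product has genre $a_0$ and style $t_0$. This fails with probability at most $n/(S^2B)=\lambda/S$.

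Only senders of genre $a_0$ carry information about $\sigma_0$. Given $\mathcal I$, the history of such a sender $j$ is equivalent to her signs $\gamma_t$ on the styles of the earlier products in this genre. Let $\theta_j$ be the posterior probability that her niche is $b_0$, given $\mathcal I$ and this history. Sums and products over $j$ below run over these senders.

**Step 3:** $\mathbb E\big|\mathbb E[\sigma_0\mid\mathcal G]\big|\le\lambda/S+\big(\mathbb E\sum_j\theta_j^2\big)^{1/2}$.

Condition on $\mathcal I$ and the histories, which are independent of $\sigma_0$, and suppose the product is fresh. Given $\sigma_0$, the new ratings of these senders are independent signs with means $\sigma_0\theta_j$. The conditional mean of $|\mathbb E[\sigma_0\mid\mathcal G]|$ is the total variation distance between their laws for $\sigma_0=1$ and $\sigma_0=-1$.

These laws have Hellinger affinity $\prod_j(1-\theta_j^2)^{1/2}$. Their distance is therefore at most

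$$\Big(1-\prod_j(1-\theta_j^2)\Big)^{1/2}\le\Big(\sum_j\theta_j^2\Big)^{1/2}.$$

Jensen's inequality gives the step.

**Step 4:** $\mathbb E\sum_j\theta_j^2\le\lambda e^{2\lambda}/(B-1)$.

Condition on $\mathcal I$. Let $n_b$ be the number of distinct styles of niche $b$ among the earlier products of genre $a_0$. Let $\mathcal C_j$ be the set of niches in which none of sender $j$'s observed signs $\gamma_t$ is negative. By Bayes' rule,

$$\theta_j=\frac{2^{n_{b_0}}\mathbf 1\{b_0\in\mathcal C_j\}}{\sum_{b\in\mathcal C_j}2^{n_b}}\le\frac{2^{n_{b_0}}}{|\mathcal C_j|}.$$

Suppose her niche $b_j$ is $b_0$. Then $\mathcal C_j$ contains $b_0$, and it contains each other niche independently with probability $2^{-n_b}$. Hence

$$\mathbb E\Big[\frac1{|\mathcal C_j|}\,\Big|\,\mathcal I,b_j=b_0\Big]=\int_0^1\prod_{b\ne b_0}\big(1-2^{-n_b}(1-z)\big)\,dz\le\frac1{\sum_{b\ne b_0}2^{-n_b}}\le\frac{\sum_{b\ne b_0}2^{n_b}}{(B-1)^2}.$$

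Since $\theta_j$ is a posterior probability,

$$\mathbb E[\theta_j^2\mid\mathcal I]=\frac1B\,\mathbb E[\theta_j\mid\mathcal I,b_j=b_0]\le\frac1{B(B-1)^2}\sum_{b\ne b_0}2^{n_b+n_{b_0}}.$$

The sum $n_b+n_{b_0}$ is bounded by a binomial variable with parameters $n$ and $2/(SB)$. So $\mathbb E\,2^{n_b+n_{b_0}}\le e^{2\lambda}$. The number of senders of genre $a_0$ is independent of the products and has mean $n/S$. This proves the step.

Finally, $n\le\frac1{10}d\ln d$ implies $\lambda\le(\frac3{10}+o(1))\ln d$. Steps 2–4 give

$$V\le\frac\lambda S+\sqrt{\frac{\lambda e^{2\lambda}}{B-1}}+2\varepsilon SB\le O\Big(\frac1{\ln d}\Big)+d^{-1/5+o(1)}.\qquad∎$$

### A.7 Proof of Proposition 3

(i) Let $k:=\lceil8d/\varepsilon\rceil$. Theorem 1 gives $V_k\ge1-\varepsilon/2$, so some fixed list of types $i_1,\dots,i_k$ achieves at least this average share. Let the pool draw $i_j$ with probability $2^{j-1}/(2^k-1)$. The probability of a like is then

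$$\frac1{2^k-1}\sum_j2^{j-1}\mathbf 1\{y(i_j,\omega)=1\},$$

which encodes all $k$ ratings. The receiver rounds the observed frequency of likes to the nearest multiple of $1/(2^k-1)$. By Hoeffding's inequality, for every $\omega$ he decodes incorrectly with probability at most $2\exp(-n/(2\cdot4^k))\le\varepsilon/4$. Acting on the decoded ratings therefore costs a share of at most $\varepsilon/2$.

(ii) Exact gains equal ratings in this environment. The number $X$ of likes takes at most $n+1$ values. Let $\mathsf I$ denote mutual information in nats. Pinsker's inequality and the independence of the attributes give

$$\sum_a\mathbb E\big(\mathbb E[\omega_a\mid X]\big)^2\le2\sum_a\mathsf I(\omega_a;X)\le2\,\mathsf I(\omega;X)\le2\ln(n+1).$$

Since $V=\frac1d\sum_a\mathbb E|\mathbb E[\omega_a\mid X]|$, the Cauchy–Schwarz inequality completes the proof. ∎
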